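# The Number of Influential Observations for Halfspace Depth

Claude

*Autonomous unpublished manuscript*

Deleting an observation lowers the sample halfspace depth of a point $x$ exactly when that observation lies in a halfspace attaining the depth. If the depth is $k/n$, there are $k+W_n$ such observations, the excess $W_n$ being caused by ties. Suppose that $x$ is fixed, that the observations are independent and identically distributed, and that their direction from $x$ has a continuous positive density. We prove that, in every dimension $p\ge2$, $W_n$ converges in distribution without normalization, and that the tail of the limit has exact order $w^{-1/2}$. For elliptical distributions the limit depends only on $p$. In the plane it is always the same law, given by the Catalan numbers. Under the same assumptions, the fraction of the bias of sample depth removed by the jackknife tends to zero in probability.

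*AMS subject classifications:* 62G35, 62G09, 60D05.

*Key words and phrases:* halfspace depth; jackknife; optimal halfspace; sample influence.

## 1. INTRODUCTION

The halfspace depth of $x\in\mathbb R^p$ is the least probability of a closed halfspace containing $x$, and a halfspace attaining it is called optimal. Romanazzi [10] shows that the influence function of the depth takes two values, the positive one on the union of the optimal halfspaces. The leave-one-out influence values behave in the same way. In one of his examples a point has depth $19/47$, and yet 35 of the 47 observations have positive influence, because several halfplanes are optimal.

How large is this excess in a random sample? The population formula suggests a sharp contrast. Where the optimal halfspace is unique there is no excess, whereas at a center of symmetry every perturbation has positive influence. We show that, under a density assumption, samples behave differently. The excess has a proper, nondegenerate limit law in both cases, and for elliptical distributions the two laws are equal.

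Section 2 states the results. Section 3 estimates the halfspace counts near their minimum, and Section 4 constructs the limit. Examples are given in Section 5 and earlier work is discussed in Section 6. The Appendix passes from Poisson samples to samples of fixed size.

## 2. SAMPLE INFLUENCE AND TIES

Fix $p\ge2$ and $x\in\mathbb R^p$. Let $X_1,X_2,\dots$ be independent with distribution $F$, let $S$ be the unit sphere, and put $\Theta_i=(X_i-x)/|X_i-x|$. We make the following assumption.

**(A)** $F(\{x\})=0$, and $\Theta_1$ has a continuous, strictly positive density $f$ on $S$.

It holds at every $x$ for nondegenerate normal and Student distributions, and at interior points for the uniform distribution on a convex body.

For $u\in S$ let $H_u=\{\theta\in S:u^T\theta\ge0\}$. Write $N$ for the counting measure of $\Theta_1,\dots,\Theta_n$ and put
$$M=\min_uN(H_u),\qquad O=\{u:N(H_u)=M\},\qquad \varphi(u)=\int_{H_u}f.$$
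The sample depth is $d_n=M/n$ and the population depth is $d=\min\varphi$.

**Definition 1.** The *optimal subsets* are the sets $\{i:\Theta_i\in H_u\}$, $u\in O$. The *tie pattern* $T_n$ is the family of these sets, with their common intersection removed, up to relabelling of the observations.

**Definition 2.** The *excess* is $W_n=N(\bigcup_{u\in O}H_u)-M$.

The pattern takes countably many values and determines both $W_n$ and the number of optimal subsets. The optimal subset is unique if and only if $W_n=0$.

Let $d_n^{(i)}$ be the depth computed without $X_i$. By [10, Section 4.1], the sample influence $SI_i=-(n-1)(d_n^{(i)}-d_n)$ equals $1-d_n$ if $i$ belongs to an optimal subset, and $-d_n$ otherwise. Hence
$$\sum_{i=1}^nSI_i=W_n.\tag{1}$$

**PROPOSITION 1.** *Assume* (A).

(a) *The law of $T_n$ converges in total variation. In particular, $W_n$ converges in distribution to a finite random variable $W_\infty$.*

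(b) *$P(W_\infty=0)>0$, and there are constants $c,C>0$ such that*
$$c\,w^{-1/2}\le P(W_\infty\ge w)\le C\,w^{-1/2},\qquad w\ge1.$$

(c) *If $f$ is constant on $S\cap u^\perp$ for each minimizer $u$ of $\varphi$, the limit in* (a) *depends only on $p$. This condition holds whenever $F$ is elliptical, and whenever $p=2$.*

(d) *If $p=2$, then*
$$P(W_\infty=w)=\frac1{w+1}\binom{2w}{w}2^{-2w-1},\qquad w=0,1,\dots.$$

The proof occupies Sections 3 and 4 and the Appendix. We first draw a consequence for the jackknife estimate $\hat B_n=(n-1)(n^{-1}\sum_id_n^{(i)}-d_n)$ of the bias $B_n=Ed_n-d$.

**PROPOSITION 2.** *Under* (A), *the proportion of observations with positive influence tends to $d$ in probability. Moreover, $-n\hat B_n\to W_\infty$ in distribution, whereas $-nB_n\to\infty$. Thus $\hat B_n/B_n\to0$ in probability.*

*Proof.* The proportion is $d_n+W_n/n$, and $d_n\to d$ almost surely [3]. By (1), $\hat B_n=-W_n/n$. Taking expectations gives $Ed_k-Ed_{k-1}=EW_k/(k(k-1))$, so that
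$$-nB_n=n\sum_{k>n}\frac{EW_k}{k(k-1)}\ge\inf_{k>n}EW_k.$$
The right side diverges by Fatou's lemma, since $EW_\infty=\infty$. ∎

## 3. HALFSPACE COUNTS NEAR THEIR MINIMUM

3.1. *Poisson samples.* Until Section 4.5 the sample is replaced by a Poisson process $\Pi$ on $S$ whose intensity measure $\mu$ has density $nf$. Here $n$ is real, and $f$ is any continuous function with $0<f_-\le f\le f_+$; it need not integrate to one. The symbols $N,M,O,T,W$ now refer to $\Pi$. Positive constants $c,C$ depend only on $p,f_-,f_+$ and on their subscripts. The set $O$ is open, and we let $\hat u$ be its first point in a fixed dense sequence.

Define the cap and the band
$$B(v,\delta)=\{u\in S:|u-v|<\delta\},\qquad Z(v,\delta)=\{\theta\in S:|v^T\theta|<\delta\}.$$
The sets $H_u$, $u\in B(v,\delta)$, coincide outside $Z(v,\delta)$, and $\mu(Z(v,\delta))\le Cn\delta$. For every $\delta$ fix a maximal $\delta$-separated set $V_\delta\subset S$. Its caps $B(v,\delta)$ cover $S$. Unless otherwise stated, $r\ge1$, $\delta=r/n$, sums over $v$ run through $V_\delta$, and $\hat v$ is a point of $V_\delta$ nearest to $\hat u$.

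Let $\mathcal C$ be the class of intersections of $S$ with at most three open or closed affine halfspaces, and put
$$\xi(Z)=r^{-1/2}\sup_{R\in\mathcal C}|N(R\cap Z)-\mu(R\cap Z)|.$$
For a Vapnik–Chervonenkis class such as $\mathcal C$, each moment of the supremum of the empirical process is bounded uniformly in the distribution and the sample size [11, Theorem 2.14.1]. Conditioning on $N(Z)$, we obtain
$$E\,\xi(Z)^q\le C_{L,q}\qquad\text{if }\mu(Z)\le Lr,\ q\ge1.\tag{2}$$

**LEMMA 1.** *As $n\to\infty$, $\hat u$ converges in distribution to a random minimizer $U$ of $\varphi$. For fixed $r$, $\sup_{|u-\hat u|\le r/n}|\mu(H_u)-\mu(H_{\hat u})|\to0$ in probability.*

*Proof.* The process $n^{-1/2}(N-\mu)(H_u)$ converges weakly, in the uniform norm, to a continuous Gaussian process [11, Section 3.5]. Its increment between distinct $u,u'$ has variance $\int_{H_u\triangle H_{u'}}f>0$. A continuous Gaussian process with nondegenerate increments has almost surely a unique minimizer on a compact set [6, Lemma 2.6]. Let $U$ be its minimizer on $\operatorname{argmin}\varphi$. In an almost sure representation, each limit point of $\hat u$ lies in $\operatorname{argmin}\varphi$ and minimizes the Gaussian process there, so it equals $U$.

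The gradient of $\varphi$ is $\int_{S\cap u^\perp}\omega f(\omega)\,d\omega$. It is continuous and vanishes on $\operatorname{argmin}\varphi$, which gives the second assertion. ∎

3.2. *Adding observations.* Inserting $O(\sqrt r)$ points into a region of mass at least of order $r$ costs a bounded factor in probability.

**LEMMA 2.** *Let $A\ge1$ and $l\le A$. For $i\le l$, let $\mu(R_i)\ge r/A$ and let $j_i\le A\sqrt r$ be fixed nonnegative integers. Suppose that $N(R_i)\le\mu(R_i)+A\sqrt r$ for all $i$ on an event $\mathcal E$. Suppose also that adding any $j_i$ points of $R_i$, for all $i$, takes $\mathcal E$ into an event $\mathcal E'$. Then $P(\mathcal E')\ge c_AP(\mathcal E)$.*

*Proof.* Consider one region $R$, and add $j$ independent points with law $\mu(\cdot\cap R)/\mu(R)$. The resulting process has density $N(R)(N(R)-1)\cdots(N(R)-j+1)/\mu(R)^j$ with respect to $\Pi$. At configurations obtained from $\mathcal E$ this is at most
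$$(1+2A\sqrt r/\mu(R))^j\le e^{2A^3}.$$
Repeat for each region, enlarging $A$ to allow for the points already added. ∎

For $\delta\le1/10$ and $v\in S$, choose a $1/2$-net $\omega_1,\dots,\omega_l$ of $S\cap v^\perp$, with $l\le C$. The *wall regions* of $(v,\delta)$ are
$$R_i=\{\theta:-2\delta<v^T\theta<-\delta,\ |\theta-\omega_i|\le1/2\}\in\mathcal C.$$
They satisfy $\mu(R_i)\ge cn\delta$ and have the following property.

**(W)** If $u\in B(v,\delta)$, then $H_u$ meets no wall region. If $u\notin B(v,6\delta)$, then $H_u$ contains a wall region.

The first claim is immediate. For the second, write $u=se+tv$ with $s\ge0$ and $e\in S\cap v^\perp$. If $|e-\omega_i|\le1/2$, then $e^T\theta\ge1/2$ on $R_i$. This settles the case $t\le0$. If $t>0$, then $s\ge|u-v|/\sqrt2\ge4\delta$, and $u^T\theta\ge s/2-2\delta\ge0$ on $R_i$.

3.3. *The effect of selecting the minimum.* Since $\hat v$ is chosen from many candidates, the data in its band might be very atypical. The next lemma excludes this. Given sets $Z_v$ with $\mu(Z_v)\le Lr$, put $\xi_v=\xi(Z_v)$ and
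$$g_v=r^{-1/2}\Big(\inf_{u\in B(v,\delta)}N(H_u)-\inf_{u\in S}N(H_u)\Big).$$
Define $h_v$ by the same formula with $N$ replaced by
$$\bar N_v(R)=N(R\setminus Z_v)+\mu(R\cap Z_v).$$
Then $g_{\hat v}=0$, $|g_v-h_v|\le2\xi_v$, and $h_v$ is independent of $\Pi\cap Z_v$.

**LEMMA 3.** *For $t\ge1$ and nonnegative functions $\psi_v$ of $\Pi\cap Z_v$,*
$$\sum_vP(h_v\le t)\le C_Lt^{2(p-1)},\qquad \sum_vE[\psi_v;\,g_v\le1]\le C_L\max_v\|\psi_v\|_2.$$

*Proof.* Fix $n$ and let $\nu=\sup_{r\ge1}\sum_vP(g_v\le1)$, which is finite. We prove both inequalities with an extra factor $\nu$ and then bound $\nu$.

If $g_v\le t$, the cap $B(v,\delta)$ contains a direction whose count is at most $M+\sqrt{t^2r}$. This direction lies in a cap of $V_{t^2\delta}$ whose $g$-value, at scale $t^2r$, is at most one. Each larger cap meets at most $Ct^{2(p-1)}$ smaller ones. Hence $\sum_vP(g_v\le t)\le C\nu t^{2(p-1)}$. By (2), $P(\xi_v\le C_L)\ge1/2$, so independence gives
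$$\sum_vP(h_v\le t)\le2\sum_vP(g_v\le t+2C_L)\le C_L\nu t^{2(p-1)}.$$
Using independence again, then the Cauchy–Schwarz inequality and (2), we get
$$\begin{aligned}\sum_vE[\psi_v;g_v\le1]&\le\sum_{k\ge1}\sum_vE[\psi_v;k-1\le\xi_v<k]\,P(h_v\le2k+1)\\&\le C_L\,\nu\max_v\|\psi_v\|_2.\end{aligned}\tag{3}$$

Apply (3) with $Z_v=Z(v,2\delta)$ and $\psi_v=1\{\xi_v>A\}$. For a large constant $A$ it yields $\sum_vP(g_v\le1,\xi_v>A)\le\nu/2$.

Suppose that $\delta\le1/10$. On $\{g_v\le1,\xi_v\le A\}$, add $\lfloor\sqrt r\rfloor+1$ points to each wall region. By (W), this forces $O\subset B(v,6\delta)$. That inclusion holds for at most $C$ values of $v$ at a time, so Lemma 2 gives
$$\sum_vP(g_v\le1,\xi_v\le A)\le C\sum_vP(O\subset B(v,6\delta))\le C.$$
For $\delta>1/10$ the set $V_\delta$ has bounded size. Therefore $\nu\le C+\nu/2$. ∎

3.4. *Distant ties.* Let $\Gamma(\eta)$ be the infimum of $N(H_{u'})-M$ over all $u'$ such that $|u'-u|\ge\eta$ for some $u\in O$.

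**LEMMA 4.** *For $\eta>0$ and integers $s\ge0$, $P(\Gamma(\eta)\le s)\le C(s+1)/\sqrt{n\eta}$.*

*Proof.* We may assume $n\eta\ge8$. By summing over dyadic distances, it suffices to obtain the bound $C(s+1)/\sqrt r$ for pairs with $8\delta\le|u-u'|\le16\delta$. Such a pair gives $v,v'\in V_\delta$ with
$$6\delta\le|v-v'|\le18\delta,\qquad g_v=0,\qquad \sqrt r\,g_{v'}\le s.\tag{4}$$

Fix $v,v'$ at such a distance, and let $R=\{\theta:v^T\theta\le-\delta,\ v'^T\theta\ge\delta\}\subset Z(v,18\delta)$. With $e=(v'-v)/|v'-v|$, this set contains $\{e^T\theta\ge1/2,\ |(v+v')^T\theta|\le\delta\}$. Thus $\lambda=\mu(R)\ge cr$.

A point of $R$ is counted by every direction of $B(v',\delta)$ and by no direction of $B(v,\delta)$. Condition on $\Pi\setminus R$. Then (4) confines $N(R)$ to at most $s+1$ values, and the conditional probability $a(k)$ of $\{g_v=0\}$ given $N(R)=k$ is nondecreasing in $k$. The Poisson probabilities $\pi_k$ of $N(R)$ therefore satisfy
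$$\lambda\pi_ka(k)=\sum_{j>k}(j-\lambda)\pi_ja(k)\le\sum_j|j-\lambda|\pi_ja(j).$$
Consequently (4) has probability at most $(s+1)\lambda^{-1}E[|N(R)-\lambda|;g_v=0]$. Each $v$ has at most $C$ partners $v'$. Apply Lemma 3 to $\psi_v=\sum_{v'}|N(R)-\lambda|/\lambda$, whose norm is at most $C/\sqrt r$. ∎

## 4. LIMIT DISTRIBUTION

With positive probability, the observations in one band confine the minimum to a small cap and determine the tie pattern by themselves. We split off such events at many widely separated scales, until almost all the probability is used.

4.1. *A single scale.* Fix $r\ge1$ and $K\ge1$, and let $n$ be large. For $v\in S$, represent $\theta\ne\pm v$ and $u$, up to positive factors, as
$$\theta\propto\omega+(\tau/n)v,\qquad u\propto y/n+sv,\qquad \omega\in S\cap v^\perp,\quad y\in v^\perp.$$
Then $\theta\in H_u$ if and only if $y^T\omega+s\tau\ge0$. Put
$$B_v=\{u:|y|<2rs\},\qquad B_v'=\{u:|y|<13rs\},\qquad Z_v=\{\theta:|\tau|<13r\}.$$
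In these coordinates neither the three sets nor the relation $\theta\in H_u$ depends on $n$. For large $n$,
$$B(v,\delta)\subset B_v\subset B(v,2\delta),\qquad B(v,12\delta)\subset B_v'\subset B(v,13\delta).$$

Use these $Z_v$ in Section 3.3, and define
$$Y_v(u)=r^{-1/2}(N-\mu)(H_u\cap Z_v),\qquad b_v=\inf_{u\notin B_v'}Y_v(u)-\sup_{u\in B_v}Y_v(u).$$
Let $T^v$ be the tie pattern obtained by minimizing $N(H_u\cap Z_v)$ over $B_v'$. We have $N(H_u)=\bar N_v(H_u)+\sqrt r\,Y_v(u)$, and the sets $H_u$, $u\in B_v'$, coincide outside $Z_v$. Hence
$$b_v>h_v\quad\Longrightarrow\quad O\subset B_v'\ \text{ and }\ T=T^v.\tag{5}$$

With $\chi(t)=\min(1,t_+)$, set
$$\alpha_v=\chi(K+1-h_v),\qquad\beta_v=\chi(b_v-K-1),\qquad\rho_v=\alpha_v\beta_v.$$
Here $\alpha_v$ depends on $\Pi\setminus Z_v$, and $(\beta_v,T^v)$ depends on $\Pi\cap Z_v$. If $\rho_v>0$, then (5) applies. In particular, at most $\kappa=\kappa(p)$ of the $\rho_v$, $v\in V_\delta$, are nonzero at a time.

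By (2), $\xi_v\le C$ with probability at least $1/2$, and then $b_v\ge-2C$. Adding $j$ points to each wall region of $(v,2\delta)$ raises $b_v$ by at least $j/\sqrt r$. Lemma 2 thus gives
$$E\beta_v\ge c_K,\tag{6}$$
with $c_K\le1$ independent of $r$.

On $Z_v$ the intensity is $f(\theta)(1+\tau^2/n^2)^{-p/2}d\omega\,d\tau$. It tends to $f(\omega)\,d\omega\,d\tau$ in total variation, uniformly in $v$. Hence $\Pi\cap Z_v$ can be coupled to equal the limiting Poisson process with probability $1-o(1)$, and the centering in $Y_v$ converges uniformly. Since $\chi$ is Lipschitz,
$$E[\beta_v;T^v\in\cdot\,]/E\beta_v\longrightarrow Q_{r,v}\tag{7}$$
in total variation, uniformly in $v\in S$. The probability measure $Q_{r,v}$ depends only on $K$, $r$ and the restriction of $f$ to $S\cap v^\perp$, up to isometry. The same coupling shows that it is continuous in $v$.

We measure the distance between two configurations by $\sup_{R\in\mathcal C}|N(R)-N'(R)|$. For this distance $h_v$, $b_v$ and $\rho_v$ have Lipschitz constants $4/\sqrt r$, $2/\sqrt r$ and $6/\sqrt r$. For a signed measure on patterns, $\|\cdot\|$ denotes the supremum of its absolute value over sets.

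**LEMMA 5.** *If $\Phi=\Phi(\Pi)\in[0,1]$ has Lipschitz constant $\ell$, then*
$$\sum_v\big\|E[\Phi\rho_v;T\in\cdot\,]-E[\Phi\rho_v]\,Q_{r,v}\big\|\le C_K\ell\sqrt r+o(1),\tag{8}$$
$$\sum_v\big(c_KE[\Phi;\hat v=v,h_v\le K]-E[\Phi\rho_v]\big)_+\le C_K\ell\sqrt r.\tag{9}$$
*Here $c_K$ is the constant in* (6), *and the term $o(1)$ is uniform in $\Phi$.*

*Proof.* Let $\Phi^v=E[\Phi\mid\Pi\setminus Z_v]$. Resampling the band shows that $|\Phi-\Phi^v|\le\ell\sqrt r(\xi_v+E\xi_v)$. By independence and Lemma 3,
$$\sum_vE[|\Phi-\Phi^v|\rho_v]\le C\ell\sqrt r\sum_vE\alpha_v\le C_K\ell\sqrt r.$$
By (5) and independence,
$$E[\Phi^v\rho_v;T\in\cdot\,]=E[\Phi\alpha_v]\,E[\beta_v;T^v\in\cdot\,].$$
Now (8) follows from (7) and $\sum_vE\alpha_v\le C_K$. Inequality (9) follows from (6), because $\alpha_v=1$ when $h_v\le K$. ∎

4.2. *Convergence.* Fix $\varepsilon\in(0,1/2)$. By Lemma 3 and (2),
$$P(h_{\hat v}>K)\le\sum_vP(g_v=0,\xi_v>K/2)\le C/K.$$
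Choose $K$ to make this at most $\varepsilon^2$. Put
$$c_*=c_K/\kappa,\qquad J=\lceil1/(c_*\varepsilon)\rceil,\qquad\gamma=(1-\varepsilon)/J\le c_*\varepsilon.$$
Choose $\Lambda\ge2$ with $24C_K/\Lambda\le\varepsilon/J$, and use the scales $r_k=\Lambda^{2(J-k)}$, $1\le k\le J$. These choices depend only on $\varepsilon,p,f_-,f_+$.

Partition $S$ into finitely many Borel sets $D$ such that $P(U\in\partial D)=0$ and each $Q_{r_k,v}$ varies by at most $\varepsilon$ on $D$. Write $\pi_D=P(U\in D)$.

Starting from $\Phi_0=1$, define weights recursively as follows. At step $k$, all objects of Section 4.1 are taken at scale $r_k$. Choose numbers $t_{k,D}\in[0,1/\kappa]$ such that
$$m_{k,D}:=t_{k,D}\sum_{v\in D}E[\Phi_{k-1}\rho_v]=\min\Big\{\gamma\pi_D,\ \kappa^{-1}\sum_{v\in D}E[\Phi_{k-1}\rho_v]\Big\},$$
and set
$$\Phi_k=\Phi_{k-1}\Big(1-\sum_Dt_{k,D}\sum_{v\in D}\rho_v\Big).$$
The double sum lies in $[0,1]$. It has Lipschitz constant $12/\sqrt{r_k}$, since at most $2\kappa$ terms enter a comparison of two configurations. Thus the Lipschitz constant $\ell$ of $\Phi_{k-1}$ satisfies $\ell\sqrt{r_k}\le24/\Lambda$. At each step, the right sides of (8) and (9) are therefore at most $\varepsilon/J+o(1)$.

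We next show that little weight remains at the end. Whenever $\rho_v>0$, the point $v$ is within $O(1/n)$ of $\hat u$. By Lemma 1, $\hat u$ is that close to a boundary $\partial D$ with probability $o(1)$. Consequently,
$$E[\Phi_{k-1};\hat v\in D]=\pi_D-\sum_{j<k}m_{j,D}+o(1)\ge\varepsilon\pi_D+o(1).$$
Combining this with (9), $\gamma\le c_*\varepsilon$ and the choice of $K$ gives
$$\sum_D(\gamma\pi_D-m_{k,D})\le c_*\varepsilon^2+\varepsilon/J+o(1).$$
Since $Jc_*\varepsilon^2\le2\varepsilon$, summation over $k$ yields
$$E\Phi_J=\sum_{k,D}(\pi_D/J-m_{k,D})\le4\varepsilon+o(1),\tag{10}$$
where every summand is nonnegative.

Finally, consider the identity
$$P(T\in\cdot\,)=E[\Phi_J;T\in\cdot\,]+\sum_{k,D}t_{k,D}\sum_{v\in D}E[\Phi_{k-1}\rho_v;T\in\cdot\,].$$
Cells with $\pi_D=0$ contribute nothing. We discard the first term, apply (8), replace $Q_{r_k,v}$ by $E[Q_{r_k,U}\mid U\in D]$, and replace $m_{k,D}$ by $\pi_D/J$. By (10), these four operations cost at most $4\varepsilon$, $\varepsilon$, $\varepsilon$ and $4\varepsilon$, up to $o(1)$. Hence
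$$\limsup_{n\to\infty}\|P(T\in\cdot\,)-Eq_\varepsilon(U)\|\le10\varepsilon,\qquad q_\varepsilon(u)=\frac1J\sum_{k=1}^JQ_{r_k,u}.\tag{11}$$
The measure $Eq_\varepsilon(U)$ does not depend on $n$. The laws of $T$ are therefore Cauchy in total variation and converge to a probability measure $\mathcal L_f$. Together with the Appendix, this proves Proposition 1(a).

4.3. *Probabilities of small and large values.* First take $r=1$ in Section 4.1, and choose $K$ with $P(h_{\hat v}\le K)\ge1/2$. With probability at least $c$, all points of $\Pi\cap Z_v$ lie in the wall regions of $(v,2\delta)$, and each region holds more than $K+\mu(Z_v)$ points. Then $b_v>K$ and $T^v$ has a single member. By (5) and independence,
$$P(W=0)\ge\kappa^{-1}c\sum_vP(h_v\le K)\ge c/(2\kappa).$$

For the upper tail bound, note that $\Gamma(\delta)>0$ implies $O\subset B(\hat v,2\delta)$, and hence $W\le N(Z(\hat v,2\delta))$. Apply Lemma 3 with $Z_v=Z(v,2\delta)$ and $\psi_v=1\{N(Z_v)>\mu(Z_v)+r\}$. Chebyshev's inequality gives $\|\psi_v\|_2\le C/\sqrt r$. With Lemma 4, we obtain $P(W>Cr)\le C/\sqrt r$.

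For the lower bound we create two separated minima and make them equal. Fix a large $r$ and let $Z_v=Z(v,6\delta)$. Let $\mathcal E_v$ be the event that $\xi_v\le A$ and that $N(H_u)\le M+3A\sqrt r$ throughout $B(v,\delta)$. For $u\in B(\hat v,\delta)$,
$$N(H_u)-M\le2\sqrt r\,\xi_{\hat v}+\mu(H_u)-\mu(H_{\hat u}).$$
By Lemmas 1 and 3, there is a constant $A$ such that $\sum_vP(\mathcal E_v)\ge1/2$ for large $n$.

Choose $e\in S\cap v^\perp$, write $z(u)=e^Tu/\delta$, and for $|s|\le1$ put
$$R(s)=\{\theta:|\theta-e|\le0.01,\ |v^T\theta+s\delta|\le0.01\delta\}.$$
The sets $\pm R(s)$ belong to $\mathcal C$, lie in $Z_v$, and have $\mu$-measure at least $cr$ for large $n$. Moreover,
$$|u^T\theta/\delta-(z(u)-s)|\le0.07,\qquad u\in B(v,6\delta),\ \theta\in R(s).\tag{12}$$
Let $G_\pm=\{u\in B(v,6\delta):\pm z(u)>0.3\}$ and $j=\lfloor3A\sqrt r\rfloor+1$.

On $\mathcal E_v$, add $j$ points to $R(-0.4)$, $j$ points to $-R(0.4)$, and $2j$ points to each wall region of $(v,\delta)$. By (W) and (12), every count outside $G_+\cup G_-$ rises by at least $2j$. The directions in $B(v,\delta)$ with $z(u)=\pm0.5$ gain exactly $j$. The new configuration therefore has three properties:

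1. Its minimum counts $M_\pm$ on $G_\pm$ are both below all counts outside $G_+\cup G_-$.
2. $|M_+-M_-|\le2j$.
3. $\xi_v\le C$.

By Lemma 2, $\Pi$ has these properties with probability at least $cP(\mathcal E_v)$. Some fixed value $i$ of $M_+-M_-$ accounts for at least a fraction $1/(4j+1)$ of this probability. On that part, add $|i|$ points to $R(0)$ if $i<0$, or to $-R(0)$ if $i>0$. By (12), this raises the lower minimum to the level of the higher one.

Now $O\subset B(v,6\delta)$ meets both $G_+$ and $G_-$. Hence $W\ge N(R(0))\ge\mu(R(0))-C\sqrt r\ge cr$, provided $r$ exceeds a constant. Using Lemma 2 again and summing over $v$, with bounded overlap, we find
$$\liminf_{n\to\infty}P(W\ge cr)\ge c/\sqrt r.$$
This proves Proposition 1(b).

4.4. *Invariance of the limit.* For a constant function $f$ the limit does not depend on the constant, which only rescales $n$. Call it $\mathcal L_p$. Suppose that $f$ is constant on $S\cap u^\perp$. Then $q_\varepsilon(u)$ is the same as for a constant function with value in $[f_-,f_+]$. Applying (11) to that function gives $\|q_\varepsilon(u)-\mathcal L_p\|\le10\varepsilon$. If this holds at every minimizer of $\varphi$, then $\|\mathcal L_f-\mathcal L_p\|\le20\varepsilon$ for all $\varepsilon$, and the two laws agree.

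When $p=2$, $S\cap u^\perp$ consists of two points $\pm\omega$, and the vanishing of the gradient of $\varphi$ means that $f(\omega)=f(-\omega)$.

When $F$ is elliptical, affine invariance allows us to take it spherical about the origin. If $x=0$, then $f$ is constant. Otherwise $\varphi(u)=P(X_{11}\ge u^Tx)$, where $X_{11}$ is the first coordinate of $X_1$. By (A), $P(|X_1|\ge|x|)>0$, so $X_{11}$ gives positive probability to every open subinterval of $(-|x|,|x|)$. The only minimizer is thus $x/|x|$. The orthogonal maps fixing $x$ preserve $f$ and act transitively on $S\cap x^\perp$. This proves Proposition 1(c).

4.5. *The bivariate case.* By part (c), we may take $f$ uniform, and we return to samples of fixed size. The directions orthogonal to the observations cut the circle into $2n$ arcs. As in Hodges [4], their successive counts $s_i$, indexed modulo $2n$, satisfy $s_{i+n}=n-s_i$. Their first $n$ increments are independent fair signs, and the law of the increments is invariant under cyclic shifts.

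Two arcs at cyclic distance $k\le n$ give subsets that differ in $k$ observations. Thus, for $n>4w$, we have $W_n=w$ exactly when all minima lie in a block of $2w$ steps whose two ends are minima. There are $2n$ equally likely positions for the start of this block.

The block starts at $0$ exactly when two conditions hold. First, $s_0,\dots,s_{2w}$ returns to $s_0$ without going below it, and stays below $s_n$. Second, $s_{2w}<s_i<s_n$ for $2w<i<n$. The second condition says that the last $n-2w$ increments, viewed as a sample of that size, have a unique minimum at their start.

If $s_n-s_0>w$, the upper restriction in the first condition is automatic. The number of choices for the first $2w$ steps is then the Catalan number $\mathrm{Cat}_w=\binom{2w}w/(w+1)$. The probability that the counts of a sample of size $n-2w$ have range at most $w$ tends to zero. Hence
$$P(W_n=w)=\mathrm{Cat}_w\,4^{-w}\frac n{n-2w}\,P(W_{n-2w}=0)+o(1).$$
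By part (a), $P(W_\infty=w)=\mathrm{Cat}_w4^{-w}P(W_\infty=0)$. Since $W_\infty$ is finite and $\sum_w\mathrm{Cat}_w4^{-w}=2$, Proposition 1(d) follows. ∎

## 5. NUMERICAL ILLUSTRATIONS

5.1. *Star-cluster data.* In the plane, summation of Proposition 1(d) gives $P(W_\infty\ge w)=\binom{2w}w4^{-w}$. Some values are listed in Table I.

**TABLE I.** Limit Law of the Excess in the Plane

| $w$ | 0 | 1 | 2 | 5 | 10 | 16 |
|---|---|---|---|---|---|---|
| $P(W_\infty=w)$ | 0.500 | 0.125 | 0.063 | 0.021 | 0.008 | 0.004 |
| $P(W_\infty\ge w)$ | 1.000 | 0.500 | 0.375 | 0.246 | 0.176 | 0.140 |

The two points examined in [10, Section 5.1] have excesses 0 and 16. Neither value is unusual under the limit law. The comparison is only indicative, because the sample is small and our results concern a point fixed in advance.

5.2. *Pareto distribution.* The bivariate Pareto distribution with $\alpha=1$ in [10, Appendix 1] satisfies (A) at interior points of its support. At its deepest point $(2,2)$, the population influence function equals $5/9$ everywhere. Nevertheless, the proportion of observations with positive sample influence tends to $4/9$. The population has several optimal halfplanes there, but the optimal subset of the sample is unique with probability tending to $1/2$.

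## 6. DISCUSSION

The usual asymptotic theory describes the value and the position of the minimum. Massé [8] studies the empirical depth process. Nolan [9] obtains the limit law of an optimal direction on the scale $n^{-1/3}$, an instance of the cube root asymptotics of Kim and Pollard [6]. Caponnetto and Rakhlin [2] prove that the diameter of the set of empirical almost-minimizers over a Donsker class tends to zero. These results do not resolve individual observations. Under (A), Lemma 4 and the Appendix show that $O$ has diameter $O_P(1/n)$, and Proposition 1 gives a limit law for its combinatorial structure. Neither uniqueness nor curvature of the population minimum is needed.

The closest results on ties concern one-dimensional random walks. The paths in the second condition of Section 4.5 are the culminating paths of Bousquet-Mélou and Ponty [1], whose number is asymptotic to $2^n/(4n)$. This already implies the value $1/2$ for uniform directions in the plane, so the new content of part (d) is its validity for every $f$. Majumdar, Mounaix and Schehr [7] find the same tail exponent for the time between the two highest positions of a symmetric random walk with continuous steps of finite variance. For $p\ge3$ there is no such walk, and we know of no earlier limit theorem for ties between optimal halfspaces. The repeated splitting in Section 4 adapts Doeblin's minorization idea. Loss of memory across scales is familiar from Kesten's construction of the incipient infinite cluster [5].

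We have no formula for $\mathcal L_p$ when $p\ge3$. It also remains open whether, in those dimensions, some non-elliptical distribution satisfying (A) gives a different limit.

## APPENDIX

We show that samples of fixed size have the limit $\mathcal L_f$. Fix $A>1$. Let $n'$ be a Poisson variable with mean $n-A\sqrt n$, independent of the observations, and let $\Pi=\{\Theta_1,\dots,\Theta_{n'}\}$. The symbols $N,M,O,T,\hat u,\Gamma$ refer to $\Pi$.

With probability at least $1-A^{-2}$, the number $j=n-n'$ lies in $[0,2A\sqrt n]$. We work on this event. Given $\Pi$, the remaining $j$ observations are independent with density $f$. Denote their counting measure by $N'$.

Call a direction $u$ *safe* if $N'(H_u\triangle H_{\hat u})=0$, or if
$$N(H_u)-M>\max\{0,\ N'(H_{\hat u})-N'(H_u)\}.$$
If all directions are safe, the new observations leave $O$ unchanged, and each belongs to all or none of the optimal halfspaces. Then $T_n=T$.

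Fix $\eta_0>0$ and let $\eta=2^{-k}\eta_0$, $k\ge0$. An unsafe direction with $\eta/2\le|u-\hat u|<\eta$ requires
$$N'(Z(\hat u,\eta))\ge\max\{1,\Gamma(\eta/2)\}.$$
Given $\Pi$, the left side is stochastically dominated by a binomial variable $Y$, independent of $\Pi$, with $EY\le CA\sqrt n\,\eta$. By Lemma 4, the displayed event has probability at most
$$C(n\eta)^{-1/2}E[Y+1;Y\ge1]\le CA\sqrt\eta.$$
The sum over $k$ is at most $CA\sqrt{\eta_0}$.

For the remaining directions, the optimality of $\hat u$ gives $\varphi(\hat u)-\min\varphi=O_P(n^{-1/2})$. Therefore
$$\sup_u\{N'(H_{\hat u})-N'(H_u)\}\le j(\varphi(\hat u)-\min\varphi)+2\sup_u|N'(H_u)-j\varphi(u)|=O_P(n^{1/4}).$$
By Lemma 4, $\Gamma(\eta_0)>n^{1/3}$ with probability tending to one. Hence all directions with $|u-\hat u|\ge\eta_0$ are safe with probability tending to one.

Letting $\eta_0\to0$, we obtain $\limsup_nP(T_n\ne T)\le A^{-2}$. Since the law of $T$ tends to $\mathcal L_f$ and $A$ is arbitrary, so does the law of $T_n$. ∎
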